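# Aligned Multi Objective Optimization Without Self-Concordance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In aligned multi-objective optimization, $m$ convex $\beta$-smooth objectives share a minimizer. Efroni et al. showed that if some weighting of the objectives has curvature $\mu$ at each point, adaptively weighted gradient descent eventually converges at a linear rate governed by $\kappa=\beta/\mu$. Their theorem needs self-concordance and has a burn-in proportional to $\sqrt m$. Without self-concordance, known methods need order $\sqrt{m\kappa}$ queries to halve the distance to the solution. We remove both the assumption and the polynomial dependence on $m$. Given the optimal values, $O(\kappa^2\log^6(m\kappa))$ first-order queries suffice. The exponent $2$ is optimal: every deterministic method needs $\Omega(\kappa^2/\log^2\kappa)$ queries for some $m$ polynomial in $\kappa$, even with derivatives of all orders. Without the optimal values, $(\kappa\log m)^{O(\log\log m)}$ queries suffice. Under the original assumptions, we obtain a burn-in logarithmic in the self-concordance constant, followed by an accelerated rate.

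## 1 Introduction

A learning problem often comes with many losses that all point to the same solution. Efroni et al. [2025a] formalized this as *aligned multi-objective optimization* (AMOO). Their algorithm, AMOOO-GD, takes a gradient step on the weighted objective with the largest curvature at the current point. Its asymptotic rate does not depend on the number of objectives $m$.

The difficulty is that the best weights at one point may be useless nearby. Efroni et al. [2025a,b] control this with self-concordance, and their linear rate starts only in a small neighborhood of the solution. Kretzu et al. [2025] drop self-concordance, but their $m$-independent rates are sublinear. To our knowledge, the best linear rate available without self-concordance comes from accelerating the average objective, which loses a factor $\sqrt m$.

This paper answers the following question: *what is the optimal rate that pointwise curvature alone guarantees when there are many objectives?* Up to logarithms, it is quadratic in the condition number $\kappa$. Neither the rate $\kappa$ of gradient descent nor the accelerated rate $\sqrt\kappa$ can be attained deterministically.

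The table gives the order of the number of queries needed to go from distance $R$ to distance $\varepsilon$. Here $M_f$ is the self-concordance constant, $\Lambda=M_f\sqrt\beta R$, and $Q=\min\{\sqrt{m\kappa},(\kappa\log m)^{O(\log\log m)}\}$.

| Result | Self-concordance | Extra information | Queries |
|---|---|---|---|
| Efroni et al. [2025a] | yes | Hessians | $\sqrt m\,\kappa^{3/2}\Lambda+\kappa\log\frac R\varepsilon$ |
| Accelerated equal weights | no | none | $\sqrt{m\kappa}\log\frac R\varepsilon$ |
| **Theorem 1** | no | optimal values | $\kappa^2\log^6(m\kappa)\log\frac R\varepsilon$ |
| **Theorem 2** | no | none | $(\kappa\log m)^{O(\log\log m)}\log\frac R\varepsilon$ |
| **Theorem 3** | yes | Hessians | $\min\{\kappa\Lambda,Q\log(2+\Lambda)\}+\sqrt\kappa\log\frac R\varepsilon$ |
| **Theorem 4** (lower bound) | no | optimal values, all derivatives | $\kappa^2/\log^2\kappa$ |

## 2 The Aligned Multi Objective Setting

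Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be $C^2$ functions with $0\preceq\nabla^2f_i\preceq\beta I$ and a common minimizer $x_\star$. Write $f_i^\star=f_i(x_\star)$, and $f_w=\sum_iw_if_i$ for $w$ in the simplex $\Delta_m$. The adaptive strong convexity parameter of Efroni et al. [2025a] is

$$\mu_\star=\inf_x\ \max_{w\in\Delta_m}\lambda_{\min}\big(\nabla^2f_w(x)\big).$$

Throughout, we assume $\mu_\star\ge\mu>0$ and set $\kappa=\beta/\mu$. Objectives may be repeated, so we take $m\ge16$.

An algorithm is given $\beta$, $\mu$, a point $x_0$, a bound $R\ge\|x_0-x_\star\|$ and a target distance $\varepsilon\le R/2$. A *query* at $x$ returns the values and gradients of all objectives. Like an iteration of AMOOO-GD, it touches all $m$ of them. We count queries and do not bound arithmetic cost.

Following Kretzu et al. [2025], let $\mathrm{MG}(x)=\max_i(f_i(x)-f_i^\star)$ be the maximum gap. Since $\sum_i\nabla^2f_i\succeq\nabla^2f_w$ for every $w\in\Delta_m$, the average objective is $(\mu/m)$-strongly convex. Hence

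$$\frac{\mu}{2m}\|x-x_\star\|^2\le \mathrm{MG}(x)\le\frac\beta2\|x-x_\star\|^2,\qquad \max_i\|\nabla f_i(x)\|\ge\frac\mu m\|x-x_\star\|. \tag{1}$$

Two examples show why the factor $m$ in (1) is real, and why one may still hope to avoid paying for it.

**The Relay Example.** Let $\omega:\mathbb R\to[0,1]$ be smooth and $1$-periodic, equal to $1$ on $[0,1/m]$, with mean at most $2/m$. Define $f_i''(x)=\omega(x-i/m)$ and $f_i(0)=f_i'(0)=0$. At every point some objective has curvature $1$, so $\kappa=1$. Yet for $|x|\ge1$ we have $|f_i'(x)|\le4|x|/m$ and $\mathrm{MG}(x)\le4x^2/m$. The lower bounds in (1) are therefore tight up to constants. Gradient descent with step size $O(1/\beta)$ needs $\Omega(m)$ steps to halve a large $|x|$, whatever weights in $\Delta_m$ it uses.

**The Product Example.** Place a relay of $b$ functions on each of $j$ coordinates, and take as objectives all $m=b^j$ sums of one function per coordinate. Again $\kappa=1$, but the large-scale curvature is now of order $m^{-1/j}$. In this construction, flattening many directions at once takes exponentially many objectives.

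## 3 Thin Sublevel Sets & The FAMOO Algorithm

The product example reflects a general fact: a set on which all objectives are nearly affine can be long in only about $\kappa\log m$ directions.

**Definition 1 (Flat set).** A set $Y\subset\mathbb R^n$ is *$\alpha$-flat* if for each $i$ there is an affine function $\ell_i\le f_i$ on $\mathbb R^n$ such that $f_i-\ell_i\le\alpha$ on $Y$.

For instance, $\{\mathrm{MG}\le\alpha\}$ is $\alpha$-flat. Set

$$d=\lceil6\kappa\ln(2m)\rceil,\qquad \nu=512\,\kappa\, d\ln(4d).$$

**Proposition 1 (Flat sets are thin).** *Let $\{y_0,\dots,y_J\}$ be $\alpha$-flat, and let $D\ge h>0$ satisfy $\beta h^2\ge\nu\alpha$. Suppose that for each $j\ge1$,*

$$\|y_j-y_0\|\le D,\qquad \operatorname{dist}\big(y_j,\operatorname{aff}\{y_0,\dots,y_{j-1}\}\big)\ge h.$$

*Then $J\le d\log_2(2D/h)$.*

This suggests using cutting planes in the few long directions and acceleration in the rest. However, the long directions are unknown, they depend on the level $\alpha$, and the slope along them may be polynomially small in $m$. Our Fiber AMOO method (FAMOO) discovers them as it runs.

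Let $\Phi$ be the maximum of $0$ and of all functions $f_i(u)-f_i^\star+\langle\nabla f_i(u),\cdot-u\rangle$, over $i\in[m]$ and the points $u$ queried so far. Then $\Phi$ is convex and $\Phi\le\mathrm{MG}$. With $B$ denoting a closed ball, put

$$\alpha_0=\frac{\mu R^2}{32m},\qquad P=\{x\in B(x_0,2R):\Phi(x)\le\alpha_0\}.$$

Both $\Phi$ and $P$ are updated after every query. We write $\Pi_A$ for orthogonal projection onto an affine subspace $A$. The routine $\mathrm{ACC}(C,N)$ runs $N$ steps of Nesterov's method for $\mathrm{MG}$ over a convex set $C$, then queries and returns its output (Lemma 1).

> **Algorithm 1: one epoch of FAMOO**
>
> Set $A\leftarrow\{x_0\}$ and repeat the following round.
>
> 1. Let $z$ be the centroid of $\Pi_A(P)$ and let $F=\{x:\Pi_Ax=z\}$ be its fiber. Set $p\leftarrow z$ and query $p$.
> 2. While $P\cap F\ne\emptyset$:
>    - (a) Set $\alpha=\mathrm{MG}(p)$. If $\alpha\le4\alpha_0$, **return** $p$.
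>    - (b) Set $h=4\sqrt{\nu\alpha/\beta}$, $s=\operatorname{dist}(p,P\cap F)$, $\rho=\max\{s,h\}$ and $C=P\cap F\cap B(p,2\rho)$.
>    - (c) Compute $y=\mathrm{ACC}\big(p+\frac h\rho(C-p),\lceil46\sqrt\nu\rceil\big)$.
>    - (d) If $s\le h$ and $\mathrm{MG}(y)\le\alpha/2$, set $p\leftarrow y$.
>    - (e) If $s>h$ and $\mathrm{MG}(y)\le2\alpha$, take whichever of $p,y$ is farther from $A$, replace $A$ by its affine hull with that point, and end the round.

The key step is (c). A distant set $C$ is too large to search cheaply, so we search a copy of it shrunk toward $p$. If the search finds a low point, it reveals a new long direction. If it does not, convexity rules out all of $C$.

**Theorem 1 (Global convergence of FAMOO).** *Given the optimal values $f_i^\star$, Algorithm 1 returns a point within distance $R/2$ of $x_\star$ after $O(\kappa^2\log^6(m\kappa))$ queries. Restarting it reaches distance $\varepsilon$ after*

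$$O\big(\kappa^2\log^6(m\kappa)\,\log(R/\varepsilon)\big)$$

*queries.*

The implied constant is absolute. There is no burn-in, and no dependence on the dimension or on how fast the Hessians vary.

### 3.1 Unknown Optimal Values

The optimal values are also inputs to PAMOO [Efroni et al., 2025b] and to the methods of Kretzu et al. [2025], but not to AMOOO-GD. Without them, the dependence on $m$ is still subpolynomial.

**Theorem 2 (Gradients only).** *There is a deterministic algorithm that uses only gradients and reaches distance $\varepsilon$ after $(\kappa\log m)^{O(\log\log m)}\log(R/\varepsilon)$ queries.*

### 3.2 Self-Concordant Objectives

Under the assumptions and the oracle of Efroni et al. [2025a], both phases of their theorem improve.

**Theorem 3 (Shorter burn-in, faster rate).** *Suppose that each $f_i$ is also $M_f$-self-concordant, and let $\Lambda=M_f\sqrt\beta R$.*

*(a) Let $x_{k+1}=x_k-\beta^{-1}\nabla f_{w_k}(x_k)$, where $w_k$ maximizes $\lambda_{\min}(\nabla^2f_w(x_k))$ over $\Delta_m$. Then $r_k=\|x_k-x_\star\|$ satisfies*

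$$r_{k+1}^2\le\Big(1-\frac1{\kappa(1+M_f\sqrt\beta\,r_k)}\Big)r_k^2 .$$

*(b) Given $M_f$, gradients and Hessians, distance $\varepsilon$ can be reached after*

$$O\big(\min\{\kappa\Lambda,\ Q\log(2+\Lambda)\}+\sqrt\kappa\log(R/\varepsilon)\big)$$

*queries, where $Q=\min\{\sqrt{m\kappa},(\kappa\log m)^{O(\log\log m)}\}$. If the optimal values are known, $Q$ may be replaced by $\kappa^2\log^6(m\kappa)$.*

Part (a) confirms the conjecture of Efroni et al. [2025a] that their lower bound on the weights is unnecessary. It also removes $m$ from the burn-in of their method.

## 4 Lower Bound

The quadratic dependence on $\kappa$ in Theorem 1 cannot be improved.

**Theorem 4 (The exponent 2 is optimal).** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $\kappa$ and all $m\ge\kappa^7$, there is a dimension $n\le\kappa^2$ in which every deterministic algorithm has a $C^\infty$ instance with $\mu_\star\ge\beta/\kappa$ on which its first $c\kappa^2/\log^2\kappa$ queries $x_t$ all satisfy*

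$$\|x_t-x_\star\|\ge\|x_0-x_\star\|/\sqrt2 .$$

*This holds even if the algorithm knows the optimal values and $\|x_0-x_\star\|$, and each query returns all derivatives of all objectives.*

The output of an algorithm counts as one more query. The hard objectives are strongly convex with bounded third derivatives, so they are self-concordant for some finite $M_f$. Thus a burn-in is unavoidable, both in Theorem 3 and in the theorem of Efroni et al. [2025a].

## 5 Conclusion

Pointwise adaptive curvature is enough for global linear convergence with polylogarithmic dependence on the number of objectives. With known optimal values and $m\ge\kappa^7$, the deterministic query complexity is $\kappa^2$ up to logarithmic factors.

Several questions remain open. We do not know whether a bound polynomial in $\kappa$ and $\log m$ holds without the optimal values, whether randomization helps, or whether $\min\{\sqrt{m\kappa},\kappa^2\}$ is the right order for smaller $m$. The algorithms of Theorems 1 and 2 compute centroids and have large constants, so a practical version is also left open.

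## Appendix A Related Work

### A.1 Aligned Objectives and Known Optimal Values

The closest work is Efroni et al. [2025a] and its conference version [2025b]. The latter analyzes a curvature-based method, CAMOO, and a Polyak-type method, PAMOO, both under self-concordance. Kretzu et al. [2025] prove $m$-independent sublinear rates for the maximum gap. Minorant methods that use a known optimal value were studied by Devanathan and Boyd [2023] and accelerated by Deng et al. [2024].

Restarting such methods gives a linear rate through the growth bound (1). The relay example shows that this bound loses a factor $m$, which leaves $\sqrt{m\kappa}$ after acceleration. In Theorem 1, the growth constant enters only through logarithms.

### A.2 Few Difficult Directions

On quadratics, conjugate gradients benefits when only a few eigenvalues are small [Axelsson and Lindskog, 1986]. For general convex functions, outer cutting planes have been combined with inner accelerated methods when a low-dimensional block of variables is given [Gladin et al., 2021]; see Fomin and Gasnikov [2026] for saddle-point problems. In our setting no block is given, and low dimensionality is a consequence of alignment and curvature. The volume of a projection is used as a potential by Lobel et al. [2018].

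### A.3 Origins of the Proof Techniques

Proposition 1 combines a Gaussian change of variables, familiar from mass transport [Cordero-Erausquin, 2002], with the maximal-volume argument behind barycentric spanners [Awerbuch and Kleinberg, 2008].

Theorem 4 starts from the classical resisting oracle and chain quadratic [Nemirovski and Yudin, 1983; Nesterov, 2018]. Arjevani and Shamir [2017] showed that Hessians can be made uninformative to deterministic methods. Our interpolation step uses the $\ell_p$ estimate behind Nemirovski's inequality [Dümbgen et al., 2010] and the idea that convex envelopes preserve supersolutions [Alvarez et al., 1997]. Adding localized fast oscillations follows Nash [1954].

## Appendix B Proofs of Theoretical Results

### B.1 Standard Facts & Consequences

We use the following facts. The first two are in Nesterov [2018, Theorems 2.1.5, 5.1.7 and 5.1.8].

**Smoothness.** If $f$ is convex and $\beta$-smooth, then $\|\nabla f(x)\|^2\le2\beta(f(x)-\inf f)$. If $x_\star$ minimizes $f$, then

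$$\langle\nabla f(x),x-x_\star\rangle\ge\|\nabla f(x)\|^2/\beta. \tag{2}$$

**Self-concordance.** Write $\|u\|_x^2=u^\top\nabla^2f(x)u$. A convex $f$ is $M_f$-self-concordant if $|\nabla^3f(x)[u,u,u]|\le2M_f\|u\|_x^3$. In that case, with $t=\|y-x\|_x$,

$$\langle\nabla f(y)-\nabla f(x),y-x\rangle\ge\frac{t^2}{1+M_ft},\qquad \nabla^2f(y)\succeq(1-M_ft)^2\nabla^2f(x)\ \text{ if }M_ft<1. \tag{3}$$

For degenerate Hessians, add a small multiple of $\|x\|^2$ and pass to the limit.

**Centroid cuts** [Grünbaum, 1960]. A closed convex subset of a convex body that misses the body's centroid has at most a fraction $1-1/e$ of its volume.

The next lemma is Nesterov's method for a maximum of smooth functions, in the form of Tseng [2008]. We include the proof because we need the comparison with the model $\Phi$.

**Lemma 1.** *Let $C$ be nonempty, compact and convex, of diameter at most $D$. With $N+1$ queries, $\mathrm{ACC}(C,N)$ finds $y\in C$ such that the updated model satisfies*

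$$\mathrm{MG}(y)\le\Phi(x)+2\beta D^2/N^2\quad\text{for all }x\in C.$$

*Proof.* Let $\tau_0=1$ and define $\tau_k\in(0,1)$ by $(1-\tau_k)/\tau_k^2=1/\tau_{k-1}^2$, so that $\tau_k\le2/(k+2)$. Start from $y_0=z_0\in C$. At step $k$, query $u_k=(1-\tau_k)y_k+\tau_kz_k$. Let $\phi_k$ be the maximum over $i$ of the linearizations of $f_i-f_i^\star$ at $u_k$, and set

$$z_{k+1}=\arg\min_{z\in C}\Big\{\phi_k(z)+\tfrac{\beta\tau_k}2\|z-z_k\|^2\Big\},\qquad y_{k+1}=(1-\tau_k)y_k+\tau_kz_{k+1}.$$

We have $\phi_k\le\Phi\le\mathrm{MG}$. Smoothness, convexity of $\phi_k$ and optimality of $z_{k+1}$ give, for $x\in C$,

$$\begin{aligned}\mathrm{MG}(y_{k+1})&\le\phi_k(y_{k+1})+\tfrac{\beta\tau_k^2}2\|z_{k+1}-z_k\|^2\\&\le(1-\tau_k)\mathrm{MG}(y_k)+\tau_k\Phi(x)+\tfrac{\beta\tau_k^2}2\big(\|x-z_k\|^2-\|x-z_{k+1}\|^2\big).\end{aligned}$$

Subtract $\Phi(x)$, divide by $\tau_k^2$ and sum. This gives $\mathrm{MG}(y_N)-\Phi(x)\le\tau_{N-1}^2\beta D^2/2$. Query and return $y_N$. ∎

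For a single function the iterates do not depend on its optimal value. Applied to the average objective on $B(x_0,R)$, the lemma therefore halves $R$ in $O(\sqrt{m\kappa})$ queries with no extra information.

### B.2 Proof of Proposition 1

We first show that a flat set contains no wide simplex of dimension $d$. At every point, the gradient map of some objective expands volume exponentially in $d/\kappa$, while flatness limits the average expansion of each objective.

**Lemma 2.** *Let $\{y_0,\dots,y_d\}$ be $\alpha$-flat. Suppose each $y_j$ with $j\ge1$ is at distance at least $t>0$ from the affine hull of the other $d$ points. Then $\alpha>\mu t^2/(128\,d\ln(4d))$.*

*Proof.* Let $E$ be the span of the vectors $y_j-y_0$, and let $v_1,\dots,v_d\in E$ be the dual basis. The distance assumption says $\|v_j\|\le1/t$. Put

$$c=y_0+\frac1{2d}\sum_j(y_j-y_0),\qquad\sigma=\frac{t}{4d\sqrt{2\ln(4d)}},\qquad\Omega=\Big\{z\in E:\max_j|\langle v_j,\sigma z\rangle|\le\frac1{4d}\Big\}.$$

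Let $Z$ be a standard Gaussian vector in $E$, with density $\varphi$. A union bound gives $\Pr(Z\notin\Omega)\le2d\,e^{-\ln(4d)}=1/2$. For $z\in\Omega$, both $c+\sigma z-y_0$ and $c+2\sigma z-y_0$ have coordinates in $[0,1/d]$ in the basis $(y_j-y_0)$. So $c+\sigma z$ and $c+2\sigma z$ lie in the convex hull of the $y_j$, which is also $\alpha$-flat.

On $E$, define

$$g_i(z)=\frac{(f_i-\ell_i)(c+\sigma z)}{\beta\sigma^2},\qquad a=\frac{\alpha}{\beta\sigma^2}.$$

Each $g_i$ is nonnegative, convex and $1$-smooth. For $z\in\Omega$ we thus have $\|\nabla g_i(z)\|^2\le2a$ and $\langle z,\nabla g_i(z)\rangle\le g_i(2z)-g_i(z)\le a$. Consequently $\varphi(z+\nabla g_i(z))\ge e^{-2a}\varphi(z)$.

The map $z\mapsto z+\nabla g_i(z)$ is $C^1$ and injective. Change variables, and use $1+\lambda\ge2^\lambda$ for $\lambda\in[0,1]$:

$$1\ge\int_\Omega\det\big(I+\nabla^2g_i(z)\big)\,\varphi\big(z+\nabla g_i(z)\big)\,dz\ge e^{-2a}\int_\Omega2^{\operatorname{tr}\nabla^2g_i(z)}\varphi(z)\,dz .$$

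At each $z$, some convex combination of the matrices $\nabla^2g_i(z)$ is at least $I/\kappa$. So some $i$ has $\operatorname{tr}\nabla^2g_i(z)\ge d/\kappa$. Summing the last display over $i$ gives

$$m\ge\tfrac12e^{-2a}\,2^{d/\kappa}.$$

Since $\ln(2m)\le d/(6\kappa)$, we get $2a\ge(\ln2-\frac16)d/\kappa>d/(2\kappa)$. This says $\alpha>\mu\sigma^2d/4$, which is the claim. ∎

*Proof of Proposition 1.* Let $t=h/2$. For $I\subset[J]$, let $V(I)$ be the $|I|$-dimensional volume of the parallelepiped spanned by $(y_j-y_0)/t$, $j\in I$, with $V(\emptyset)=1$. Choose $I$ to maximize $V$.

Removing an index cannot increase $V$. So each $y_j$ with $j\in I$ is at distance at least $t$ from the affine hull of $y_0$ and the other points indexed by $I$. If $|I|\ge d$, Lemma 2 applies to $y_0$ and any $d$ of these points. It gives $\alpha>\beta h^2/\nu$, a contradiction. Hence $|I|<d$, and

$$2^J\le V([J])\le V(I)\le(2D/h)^d.\qquad∎$$

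### B.3 Proof of Theorem 1

Put $L=\ln(m\kappa)$ and $r_0=R/(4\sqrt{m\kappa})$. Then $d=O(\kappa L)$ and $\sqrt\nu=O(\kappa L)$.

By (1), a returned point is within $R/2$ of $x_\star$, and $P$ always contains $B(x_\star,r_0)$. Since $x_0\in A$, all points $z,p,y$ lie in $F\cap B(x_0,2R)$. So whenever step (b) is reached,

$$4\alpha_0<\alpha\le\tfrac92\beta R^2,\qquad h\ge r_0,\qquad s\le4R. \tag{4}$$

The two ends of the range of $\alpha$ have ratio $36m\kappa$.

A round that does not return ends in one of two ways: by an *expansion* in step (e), or by an *exclusion*, when $P\cap F$ becomes empty. We bound the length of a round, and then the number of rounds of each kind.

**A round has $O(L)$ passes through step 2.** Consider a pass in which neither (d) nor (e) applies. We claim that afterwards $P\cap F\cap B(p,2\rho)=\emptyset$.

Suppose $x$ lies in this set. Then $x\in C$, because $P$ only shrinks. Let $x'=p+\frac h\rho(x-p)$. The set searched in (c) contains $x'$ and has diameter at most $4h$. Lemma 1 gives

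$$\Phi(x')\ge \mathrm{MG}(y)-\frac{32\beta h^2}{46^2\nu}\ge \mathrm{MG}(y)-\frac\alpha4 .$$

- If $s\le h$, then $x'=x$ and $\mathrm{MG}(y)>\alpha/2$. So $\Phi(x)>\alpha/4>\alpha_0$, contradicting $x\in P$.
- If $s>h$, then $\mathrm{MG}(y)>2\alpha$, so $\Phi(x')>\alpha$. But convexity gives $\Phi(x')\le\max\{\Phi(p),\Phi(x)\}\le\alpha$.

This proves the claim. The next pass, if there is one, has the same $p$ and $h$, and its value of $s$ exceeds $2\rho$. From then on (d) never applies, and $s$ at least doubles in each pass until the round ends. Before the first such pass, every pass that continues the round halves $\alpha$. By (4), each of these two stages has $O(L)$ passes.

**There are $O(dL^2)$ expansions.** In step (e) we have $\rho=s$, so $\|y-p\|\ge h$. The distance of a point of $F$ from $A$ equals its distance from $z$. Hence the added point is at distance at least $h/2$ from $A$. Its gap is at most $2\alpha$.

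Group the expansions by the dyadic interval $(\bar\alpha/2,\bar\alpha]$ that contains $\alpha$. By (4) there are $O(L)$ groups. The points added in one group form a $2\bar\alpha$-flat set of diameter at most $4R$. Each is at distance at least $\sqrt{2\nu\bar\alpha/\beta}\ge r_0$ from the affine hull of the earlier ones, because that hull lies in $A$. By Proposition 1, a group has at most $1+d\log_2(8R/r_0)=O(dL)$ points. Thus $\dim A\le J$ at all times, for some $J=O(dL^2)$.

**There are $O(JL)$ exclusions.** Let $V$ be the volume of $\Pi_A(P)$ within $A$, with $V=1$ when $A$ is a point. In that case $F=\mathbb R^n$ and no exclusion can occur.

An expansion multiplies $V$ by at most $4R$, since the new projection lies in the product of the old one with an interval of that length. After an exclusion $z\notin\Pi_A(P)$, so $V$ is multiplied by at most $1-1/e$. When $\dim A=j\ge1$, the projection contains a ball of radius $r_0$, and hence a cube of side $r_0/\sqrt j$. After $X$ exclusions, therefore,

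$$(r_0/\sqrt j)^j\le V\le(4R)^j(1-1/e)^X .$$

This gives $X=O(JL)$.

In total there are $O(dL^3)$ rounds. Each has $O(L)$ passes, and each pass makes $O(\sqrt\nu)$ queries. The product is $O(\kappa^2L^6)$. Restarting $\lceil\log_2(R/\varepsilon)\rceil$ times completes the proof. ∎

### B.4 Proof of Theorem 2

Without optimal values we cannot recognize a small gap. We apply Proposition 1 to points with small gradients instead.

Let $G(x)=\max_i\|\nabla f_i(x)\|$. In this subsection, $P$ denotes the set of all $x$ such that

$$\langle\nabla f_i(u),u-x\rangle\ge\|\nabla f_i(u)\|^2/\beta$$

for every $i$ and every point $u$ queried so far. This set is closed and convex, and it contains $x_\star$ by (2). Every queried point $u$ satisfies $\operatorname{dist}(u,P)\ge G(u)/\beta$.

We construct a procedure $\mathrm{Find}_\sigma(C,\gamma)$, where $C$ is compact and convex with diameter at most $D:=32\nu\sigma\gamma/\beta$. It either returns $y\in C$ with $G(y)\le\gamma$, or stops with $C\cap P=\emptyset$. Let $T(\sigma)$ be its worst-case number of queries.

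**Base case, $\sigma\le2$.** Stop whenever $C\cap P$ is empty. Start from any $y_0\in C\cap P$. Query $y_k$ and return it if $G(y_k)\le\gamma$. Otherwise let $y_{k+1}$ be its projection onto the updated set $C\cap P$.

Every later iterate $y_K$ lies in that set, so $\|y_{k+1}-y_K\|^2\le\|y_k-y_K\|^2-\gamma^2/\beta^2$. Summing over $k<K$ gives $K\le(\beta D/\gamma)^2$. Hence $T(\sigma)\le(64\nu)^2+1$.

**Recursive case, $\sigma>2$.** Put

$$\sigma'=\sigma^{2/3},\qquad\gamma'=\sigma^{1/3}\gamma,\qquad h=8\nu\sigma'\gamma/\beta .$$

For $j=0,1,\dots$, do the following.

1. Call $\mathrm{Find}_{\sigma'}(C\cap P,\gamma')$. If it returns no point, stop. Otherwise call the point $y_j$, and let $A_j=\operatorname{aff}\{y_0,\dots,y_j\}$.
2. While some point of $C\cap P$ is within $h$ of $A_j$, let $z$ be the centroid of
$$W=\{u\in A_j:\operatorname{dist}(u,C\cap P)\le2h\}$$
and call $\mathrm{Find}_{\sigma'}(C\cap B(z,2h),\gamma)$. If this call returns a point, return it.

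Both calls meet the diameter requirement, since $D=32\nu\sigma'\gamma'/\beta$ and $4h=32\nu\sigma'\gamma/\beta$. Both ways of terminating give a correct answer.

While step 2 runs, the convex set $W$ contains a ball of $A_j$ of radius $h$ and lies in $B(y_0,D+2h)$. Each call that returns no point removes the centroid from $W$. Since $D/h=4\sigma^{1/3}$, step 2 makes $O(1+j\log\sigma)$ calls. After it ends, $y_{j+1}$ must be farther than $h$ from $A_j$.

Let $\ell_i$ be the linearization of $f_i$ at $y_0$. By convexity,

$$f_i(y_j)-\ell_i(y_j)\le\langle\nabla f_i(y_j)-\nabla f_i(y_0),y_j-y_0\rangle\le2\gamma'D=\beta h^2/\nu .$$

Proposition 1 therefore gives $j\le d\log_2(8\sigma^{1/3})$ for every $y_j$ produced. Hence

$$T(\sigma)\le O(d^2\log^3\sigma)\;T(\sigma^{2/3}).$$

Starting from $\sigma=m$, the recursion has depth $O(\log\log m)$. So $T(m)\le(\kappa\log m)^{O(\log\log m)}$.

Finally, call $\mathrm{Find}_m(B(x_0,R),\mu R/(2m))$. The diameter requirement holds because $\nu\ge\kappa$. The call must return a point, because $x_\star\in B(x_0,R)\cap P$. By (1) that point is within $R/2$ of $x_\star$. Restarting proves the theorem. ∎

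### B.5 Proof of Theorem 3

Write $a=M_f\sqrt\beta$.

**Part (a).** We apply (3) to each objective before taking the weighted sum. With $v=x_k-x_\star$, and using $\nabla^2f_i\preceq\beta I$,

$$\langle\nabla f_i(x_k),v\rangle\ge\frac{v^\top\nabla^2f_i(x_k)v}{1+ar_k}.$$

So $g=\nabla f_{w_k}(x_k)$ satisfies $\langle g,v\rangle\ge\mu r_k^2/(1+ar_k)$. By (2),

$$r_{k+1}^2=r_k^2-\tfrac2\beta\langle g,v\rangle+\tfrac1{\beta^2}\|g\|^2\le r_k^2-\tfrac1\beta\langle g,v\rangle,$$

which proves (a).

**Part (b), burn-in.** Let $\rho=1/(4a)$, with $\rho=\infty$ if $a=0$. While $r_k\ge\rho$ we have $1+ar_k\le5ar_k$, so (a) gives $r_{k+1}\le r_k-1/(10\kappa a)$. Thus $\lceil10\kappa\Lambda\rceil$ steps reach a point $\bar x$ within $\min\{R,\rho\}$ of $x_\star$.

Alternatively, $O(\log(2+\Lambda))$ halvings reach such a point. They can be done with Lemma 1 on the average objective, with Theorem 2, or with Theorem 1 if the optimal values are known. We use whichever bound is smallest.

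**Part (b), accelerated phase.** Choose $w$ with $\nabla^2f_w(\bar x)\succeq\mu I$ and keep it fixed. Every point of $B(x_\star,\rho)$ is within $1/(2a)$ of $\bar x$. Applying (3) to each objective gives $\nabla^2f_w\succeq\frac\mu4I$ on this ball. By convexity, for all $x$,

$$f_w(x)-f_w(x_\star)\ge\tfrac\mu8\min\{\|x-x_\star\|,\rho\}^2 .$$

Suppose $\|x-x_\star\|\le r\le\rho$. Apply Lemma 1 to the single function $f_w$ on $B(x,r)$, with $N=\lceil16\sqrt\kappa\rceil$. The output has gap at most $\mu r^2/32$, so it is within $r/2$ of $x_\star$. Repeating this proves (b). ∎

### B.6 Proof of Theorem 4

We first run the algorithm against a quadratic that is hard for $k^2$ queries. We then construct an AMOO instance with $\kappa=O(k\log k)$ that gives the same answers. The main tool raises the curvature of a quadratic by a factor of order $k$ in almost all directions, with almost no change at a given finite set of points.

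**Lemma 3.** *Let $U$ be a nonempty set of at most $S$ points in a Euclidean space, let $k\ge2$, and put $\Gamma=e(1+2\ln S)$. There are $C^\infty$ functions $g_\sigma$, $\sigma>0$, each with a Lipschitz Hessian, such that:*

1. *$\Gamma^{-1}I\preceq\nabla^2g_\sigma\preceq kI$ everywhere;*
2. *at each point, at most $k\Gamma$ eigenvalues of $\nabla^2g_\sigma$ are below $k/2$;*
3. *for each $u\in U$, $g_\sigma(u)\to\frac12\|u\|^2$ and $\nabla g_\sigma(u)\to u$ as $\sigma\to0$.*

*Proof.* We construct a convex interpolant whose Laplacian is at most $\Gamma$, and then take a convex conjugate.

Let $p=2+2\ln S$. For $u\in U$, define $\ell_u(\xi)=\langle u,\xi\rangle-\frac12\|u\|^2$ and

$$b_u(\xi)=\ell_u(\xi)+\tfrac12\|a(\xi)\|_p^2,\qquad a_v(\xi)=\Big\langle\frac{v-u}{\|v-u\|},\,\xi-u\Big\rangle\quad(v\in U\setminus\{u\}).$$

Since $\ell_v-\ell_u=\|v-u\|a_v-\frac12\|v-u\|^2\le\frac12a_v^2$, we have $\ell_v\le b_u$ for all $u,v\in U$.

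Away from $a=0$, the Hessian of $\frac12\|a\|_p^2$ is at most $(p-1)\operatorname{diag}\big((|a_v|/\|a\|_p)^{p-2}\big)$. So $b_u$ has a Lipschitz gradient. By Hölder's inequality, its Laplacian is at most $(p-1)S^{2/p}\le\Gamma$ almost everywhere. Hence, for a standard Gaussian vector $Z$,

$$\mathbb E\,b_u(\xi+tZ)\le b_u(\xi)+\Gamma t^2/2\quad\text{for all }\xi\text{ and }t. \tag{5}$$

Let $\phi$ be the convex envelope of $\min_ub_u$. That is, $\phi(\xi)$ is the infimum of $\sum_j\theta_jb_{u_j}(\xi_j)$ over finite convex combinations $\xi=\sum_j\theta_j\xi_j$ and points $u_j\in U$. Then $\ell_u\le\phi\le b_u$ for each $u\in U$. So $\phi(u)=\frac12\|u\|^2$ and $u\in\partial\phi(u)$. Translating all the $\xi_j$ by the same vector $tZ$ shows that $\phi$ also satisfies (5).

The function $\phi_\sigma=\mathbb E\,\phi(\cdot+\sigma Z)$ is smooth and convex. It satisfies (5), and $0\le\phi_\sigma-\phi\le\Gamma\sigma^2/2$. Letting $t\to0$ in (5) gives $\operatorname{tr}\nabla^2\phi_\sigma\le\Gamma$. The Hessian of $\phi_\sigma$ is Lipschitz, being a Gaussian smoothing of the bounded Hessian of $\phi_{\sigma/2}$.

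For $\sigma\ge0$, let $g_\sigma$ be the convex conjugate of

$$\psi_\sigma=\tfrac1{2k}\|\cdot\|^2+(1-\tfrac1k)\phi_\sigma .$$

For $\sigma>0$, the eigenvalues of $\nabla^2\psi_\sigma$ lie in $[1/k,\Gamma]$, and at most $k\Gamma$ of them exceed $2/k$. The identity $\nabla^2g_\sigma=(\nabla^2\psi_\sigma)^{-1}\circ\nabla g_\sigma$ gives properties 1 and 2 and the stated regularity.

For $u\in U$ we have $\psi_0(u)=\frac12\|u\|^2$ and $u\in\partial\psi_0(u)$. So $g_0(u)=\frac12\|u\|^2$ and $\nabla g_0(u)=u$. Finally, $g_\sigma\to g_0$ uniformly. These functions are convex and differentiable, so their gradients converge too. ∎

*Proof of Theorem 4.* For an integer $k$, set

$$T=k^2,\quad N=2T,\quad n=3T,\quad\Gamma=e\big(1+2\ln(T+1)\big),\quad r=\lceil k\Gamma\rceil+9k,\quad\delta=\frac1{36k^4\Gamma}.$$

Take the largest $k$ with $6r\le\kappa$. Then $T=\Theta(\kappa^2/\log^2\kappa)$, and $r\le N$ for large $\kappa$. The algorithm is given $x_0=0$, $R=\sqrt N$, $\beta=3$, $\mu=3/\kappa$ and $f_i^\star=0$.

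**Step 1: the answers.** For orthonormal vectors $e_1,\dots,e_N\in\mathbb R^n$, write $\xi_j=\langle e_j,x\rangle$ and

$$q(x)=\frac18\Big[(\xi_1-1)^2+\sum_{j<N}(\xi_{j+1}-\xi_j)^2\Big]+\frac12\Big\|x-\sum_j\xi_je_j\Big\|^2 .$$

Its minimizer is $x_\star=\sum_je_j$, and its minimum is $0$. Its Hessian $H$ has eigenvalues

$$\lambda_j=\sin^2\frac{(2j-1)\pi}{4N+2}\ge\Big(\frac j{6k^2}\Big)^2\qquad(j\le N),$$

and all other eigenvalues equal $1$.

On receiving the query $x_t$, $t\le T$, choose $e_t$ orthogonal to $x_1,\dots,x_t$ and to $e_1,\dots,e_{t-1}$. At the end, choose the remaining $e_j$ orthogonal to all queries. Then $q(x_t)$ and $\nabla q(x_t)$ depend only on $e_1,\dots,e_t$. For every objective, answer with the value and derivatives at $x_t$ of $q_{x_t}$, where

$$q_u(x)=q(u)+\langle\nabla q(u),x-u\rangle+\tfrac12\|x-u\|^2 .$$

Each query is orthogonal to $e_{T+1},\dots,e_N$, so $\|x_t-x_\star\|^2\ge N/2$.

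Let $X=\{x_1,\dots,x_T,x_\star\}$. It remains to construct at most $\kappa^7$ convex $3$-smooth objectives with $\mu_\star\ge1/(2r)$, each equal to $q_u$ near every $u\in X$. The condition at $u=x_\star$ makes them aligned, with optimal value $0$.

**Step 2: leaving only $r$ directions of small curvature.** Let $\Pi$ be the projection onto the span $E$ of the eigenvectors of $H$ with eigenvalue below $1/k$. Apply Lemma 3 in $E$, with $S=T+1$, to the points $H^{1/2}\Pi(u-x_\star)$, $u\in X$. Define

$$f(x)=g_\sigma\big(H^{1/2}\Pi(x-x_\star)\big)+\tfrac12\big\|H^{1/2}(I-\Pi)(x-x_\star)\big\|^2 .$$

Then $\delta I\preceq\nabla^2f\preceq I$, and $\nabla^2f$ is Lipschitz. As $\sigma\to0$, the values and gradients of $f$ on $X$ tend to those of $q$.

Fix $x$, and consider the vectors $v$ that meet two conditions:

- $v$ is orthogonal to the $9k$ lowest eigenvectors of $H$;
- $H^{1/2}\Pi v$ is orthogonal to the eigenvectors of $\nabla^2g_\sigma\big(H^{1/2}\Pi(x-x_\star)\big)$ with eigenvalue below $k/2$.

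These vectors form a subspace of codimension at most $r$. On it,

$$v^\top\nabla^2f(x)v\ge\tfrac k2\lambda_{9k}\|\Pi v\|^2+\tfrac1k\|(I-\Pi)v\|^2\ge\tfrac1k\|v\|^2 .$$

So at every point, at most $r$ eigenvalues of $\nabla^2f$ are below $1/k$.

**Step 3: placing a relay in each remaining direction.** Let $K=\lceil16/\delta\rceil$. Take a smooth $1$-periodic $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[0,1/K]$ and has mean $\bar\omega\le2/K$. The function $(\omega-\bar\omega)/(1-\bar\omega)$ has mean zero, so it equals $\eta''$ for a smooth $1$-periodic $\eta$. We have $-\delta/4\le\eta''\le1$, and $\eta''=1$ on $[0,1/K]$.

Choose $b>0$ so that $\nabla^2f$ varies by at most $\delta/16$ in operator norm on every cube of side $b$. Consider $n+1$ grids of such cubes, where grid $c\in\{0,\dots,n\}$ is shifted by $\frac{cb}{n+1}(1,\dots,1)$. The *core* of a cube consists of its points at distance at least $\frac b{2(n+1)}$ from its boundary. Each of the $n$ coordinates of a point can violate this condition for at most one grid. So every point lies in a core of some grid.

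For each cube $C$, let $\chi_C$ be a smooth function with values in $[0,1]$, equal to $1$ on the core and supported in the interior of $C$. Take all $\chi_C$ to be translates of one function. Let $v_{C,1},\dots,v_{C,r}$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of $\nabla^2f$ at the center of $C$. For each grid $c$, each $j\in[r]$ and each $l\in[K]$, define

$$f_{c,j,l}(x)=f(x)+\tau^2\sum_{C\text{ in grid }c}\chi_C(x)\,\eta\Big(\frac{\langle v_{C,j},x\rangle}\tau-\frac lK\Big).$$

There are $(n+1)rK=O(k^7\Gamma^2)$ such functions. This is at most $\kappa^7$ for large $\kappa$, because $\kappa\ge k\Gamma$.

As $\tau\to0$, their values and gradients tend uniformly to those of $f$. On a cube $C$ of grid $c$,

$$\nabla^2f_{c,j,l}=\nabla^2f+\chi_C\,\eta''\,v_{C,j}v_{C,j}^\top+O(\tau),$$

uniformly over cubes. Take $\tau$ so small that the error has norm at most $\delta/16$. Then all Hessians lie between $\frac{11}{16}\delta I$ and $(2+\frac\delta{16})I$.

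Given $x$, choose a grid $c$ and a cube $C$ whose core contains $x$. For each $j$, choose $l_j$ so that the factor $\eta''$ above equals $1$ at $x$. Up to an error of norm $\delta/8$, the average of the $r$ Hessians $\nabla^2f_{c,j,l_j}(x)$ is

$$\nabla^2f(\text{center of }C)+\frac1r\sum_jv_{C,j}v_{C,j}^\top\succeq\frac1rI .$$

The inequality holds by Step 2, since $1/k\ge1/r$. So this family has adaptive curvature at least $1/r-\delta/8$ everywhere.

**Step 4: matching the answers exactly.** Before choosing $\sigma$, $b$ and $\tau$, fix disjoint balls $B(u,\rho)$, $u\in X$. Fix also smooth functions $\zeta_u$ supported in these balls and equal to $1$ near $u$.

Add to each objective a sum $\sum_u\zeta_u\cdot(\text{affine function})$ that makes its value and gradient equal those of $q$ on $X$. Take $\sigma$ small, then $b$ as in Step 3, then $\tau$ small. The affine functions are then so small that each Hessian changes by at most $\delta/16$. Call the resulting objectives $\tilde f_i$.

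Next let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $s>0$, put $\theta_u(x)=\vartheta\big(s\ln(\|x-u\|/\rho)\big)$, with $\theta_u(u)=1$. This function is smooth, equals $1$ near $u$, and vanishes outside $B(u,\rho)$. It satisfies

$$\|\nabla\theta_u(x)\|=O(s/\|x-u\|),\qquad\|\nabla^2\theta_u(x)\|=O(s/\|x-u\|^2).$$

The final objectives are

$$f_i=\tilde f_i+\sum_{u\in X}\theta_u\,(q_u-\tilde f_i).$$

The difference $q_u-\tilde f_i$ has a bounded Hessian, and its value and gradient vanish at $u$. So on $B(u,\rho)$,

$$\nabla^2f_i=(1-\theta_u)\nabla^2\tilde f_i+\theta_uI+O(s).$$

Choose $s$ so that the error has norm at most $\delta/16$. The coefficient $\theta_u$ is the same for all objectives, so the bounds of Step 3 survive with an additional loss of at most $\delta/8$:

$$\tfrac\delta2I\preceq\nabla^2f_i\preceq3I,\qquad\mu_\star\ge\frac1r-\frac\delta4\ge\frac1{2r}\ge\frac3\kappa .$$

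Each $f_i$ is $C^\infty$, has bounded third derivatives, and equals $q_u$ near every $u\in X$. Repeat objectives until there are exactly $m$. On this instance the algorithm receives the answers of Step 1, so it makes the queries $x_1,\dots,x_T$. All of them are at distance at least $\|x_0-x_\star\|/\sqrt2$ from $x_\star$. ∎
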